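\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\tL}{\widetilde L}

\title{Modified losses to all orders and order barriers\\ in continual learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two consecutive gradient steps of size $h$ on different tasks are known to follow, with drift $\cO(h^3)$, a modified equation containing a non-gradient term: the Lie bracket of the task gradients. We show that this term and all higher corrections can be absorbed into a modified loss and a modified metric. The two steps follow a Riemannian gradient flow of one closed-form loss to every order in $h$, and with exponentially small drift for analytic losses. No commutation, convexity or non-degeneracy is assumed. We then determine the best drift order that a modified loss can reach for every schedule of any number of tasks, either with arbitrary positive step sizes or with replay. Only three values occur: $2$, $3$ and $\infty$. The last one occurs exactly when the schedule uses a single loss or alternates between two. The lower bounds hold against every dynamics that decreases a continuous function.
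\end{abstract}

\section{Introduction}

A gradient step of finite size $h$ deviates from the Gradient Flow (GF) of the training loss, and this deviation is a source of implicit bias in deep learning. {\bf Backward Error Analysis} (BEA) \cite{hlw} describes it by a modified differential equation. The description is most useful when that equation is again a GF, since the bias can then be read off a modified loss. Such losses were found at first order in $h$ for gradient descent \cite{barrett} and, on average over the batch order, for stochastic gradient descent \cite{smith}. For a fixed order, Dherin \cite[Theorem 4.2]{dherin} proved that a step on a task loss $L_1$ followed by a step on $L_2$ is tracked with drift $\cO(h^3)$ by
\begin{equation}\label{eq:dherin}
\dot\theta=-\nabla\Big(L_1+L_2+\frac h4\|\nabla L_1\|^2+\frac h4\|\nabla L_2\|^2\Big)+\frac h2[\nabla L_1,\nabla L_2].
\end{equation}
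The Lie bracket $[\nabla L_1,\nabla L_2]=\nabla^2L_2\nabla L_1-\nabla^2L_1\nabla L_2$ is in general not a gradient, and \cite{dherin} obtains a GF when it vanishes. Other works absorb this term into a loss that depends on the starting point \cite{rosca}, or use it to predict the leading effect of task order \cite{rukhovich,sweeney}. Modified equations of higher order, and even of exponential accuracy, are classical \cite{neishtadt,hlw,gv}, but they do not come with a modified loss.

{\bf Our contribution:} We let BEA modify the metric together with the loss, and we determine how accurate the resulting GF can be. 1) In the setting of \eqref{eq:dherin} there is a closed-form modified loss whose GF has drift $\cO(h^N)$ for every $N$, and drift $\cO(e^{-\alpha/h})$ for analytic losses, whether or not the bracket vanishes (Theorem \ref{thm:all}). Equation \eqref{eq:dherin} is the first-order truncation of this GF. 2) Longer schedules have an explicit modified loss with drift $\cO(h^3)$ under a combinatorial balance condition, which always holds for two tasks (Theorem \ref{thm:three}). 3) For sequential and replay schedules these results are complete (Theorem \ref{thm:barrier}). Without balance the best possible drift is $h^2$. With balance it is $h^3$, unless the schedule uses one loss or alternates between two. To our knowledge, both the all-order gradient structure and this classification are new.

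\section{Background on backward error analysis}\label{section:bea}

Let $L_1,\dots,L_k:\R^n\to\R$ be smooth task losses. A {\bf schedule} is a list of nonzero weight vectors $c_1,\dots,c_m\in[0,\infty)^k$ whose sum $\nu=(\nu_1,\dots,\nu_k)$ has positive entries. It defines batch losses, a total loss and updates by
\begin{equation}\label{eq:updates}
\ell_j=\sum_{p}c_{jp}L_p,\qquad L=\sum_j\ell_j=\sum_p\nu_pL_p,\qquad
\theta_j=\theta_{j-1}-h\nabla\ell_j(\theta_{j-1}).
\end{equation}
We write $\Phi_h(\theta_0)=\theta_m$ for one pass through the schedule. If $\tilde\theta(t)$ solves a differential equation with $\tilde\theta(0)=\theta_0$, the {\bf discretization drift} of that equation is $\|\tilde\theta(h)-\Phi_h(\theta_0)\|$. A {\bf modified GF} is an equation
\begin{equation}\label{eq:gf}
\dot\theta=-G(\theta)\nabla\tL(\theta),
\end{equation}
where the function $\tL$ and the symmetric positive definite matrix $G$ are smooth in $\theta$ and may depend on $h$, but not on $\theta_0$. This is the steepest descent of $\tL$ in the Riemannian metric $G^{-1}$.

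\begin{definition}
The {\bf order} of a schedule is the supremum of the numbers $\kappa$ with the following property. For every $n$, all smooth task losses and every compact $K\subset\R^n$, there are modified GFs, defined near $K$ for all small $h>0$, whose drift is $\cO(h^\kappa)$ uniformly in $\theta_0\in K$.
\end{definition}

The choice $G=I$, $\tL=L$ shows that the order is at least $2$. To go further we use the basic fact of BEA \cite[Section IX.1]{hlw}: if $\Phi_h(\theta)=\theta+hf_0(\theta)+\cO(h^2)$ is smooth in $(h,\theta)$, then matching Taylor coefficients gives smooth fields $f_1,f_2,\dots$ such that $f_0+hf_1+\dots+h^{N-1}f_{N-1}$ has drift $\cO(h^{N+1})$, uniformly on compact sets. It is convenient to replace this truncated series with the interpolating field of Gelfreich and Vieiro \cite{gv}, which is built from the iterates $\Phi_h^s$:
\begin{equation}\label{eq:interp}
F_N=\frac1h\sum_{i=1}^N\frac{(-1)^{i-1}}{i}\Delta_i,\qquad
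\Delta_i(\theta)=\sum_{s=0}^i(-1)^{i-s}\binom is\big(\Phi_h^s(\theta)-\theta\big).
\end{equation}
The next lemma and its proof are adapted from \cite{gv}. We denote by $K_R$ the open $R$-neighborhood of $K$ in $\CC^n$.

\begin{lemma}\label{lem:interp}
(a) The field $F_N$ is smooth in $(h,\theta)$, equals $f_0$ at $h=0$, and has drift $\cO(h^{N+1})$ uniformly on compact sets.

(b) Let $R,M>0$ and $\tau=R/(4M)$. Suppose that $\Phi_h(\theta)$ extends holomorphically to $|h|<2\tau$, $\theta\in K_R$, with $\|\Phi_h(\theta)-\theta\|\le M|h|$. Then for $0<h\le\tau/(4N)$ we have $\|F_N-f_0\|\le 8Mh/\tau$ on $K_{R/2}$, and the drift of $F_N$ on $K$ is at most $R(4Nh/\tau)^{N+1}$.
\end{lemma}

\begin{proof}
(a) Smoothness holds because each $\Delta_i$ vanishes at $h=0$. Let $\varphi_t$ be the flow of $\hat f=f_0+\dots+h^{N-1}f_{N-1}$. Then $\Phi_h^s=\varphi_{sh}+\cO(h^{N+1})$ for $s\le N$. Up to this error, $\Delta_i$ is the $i$-th forward difference of the curve $t\mapsto\varphi_t(\theta)$, and $hF_N$ is $h$ times the derivative at $0$ of its interpolation polynomial with nodes $0,h,\dots,Nh$. Hence $\Delta_i=\cO(h^i)$ and $F_N=\hat f+\cO(h^N)$. Gronwall's inequality gives the drift bound.

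(b) For $\theta\in K_{R/2}$ and complex $|h|<2\tau/i$, the first $i$ iterates stay within $R/2$ of $\theta$, so $\|\Delta_i\|\le2^iR/2$. Since $\Delta_i=\cO(h^i)$, the Schwarz lemma gives
\[
\|\Delta_i/(ih)\|\le2M(i|h|/\tau)^{i-1}.
\]
For $|h|\le\tau/(4N)$ we deduce that $\|F_N\|\le3M$ and
\[
\|F_N-F_1\|\le\frac{2M|h|}\tau\sum_{i\ge2}i\,4^{2-i}\le\frac{7M|h|}\tau .
\]
As $\|F_1\|\le M$ for $|h|<2\tau$, the Schwarz lemma also gives $\|F_1-f_0\|\le M|h|/\tau$. This proves the first bound. For $|h|\le\tau/(4N)$, the solution of $\dot\theta=hF_N(\theta)$ from $\theta_0\in K$ moves by at most $3R/16$ in unit time, so it stays in $K_{R/2}$. The difference between its endpoint and $\Phi_h(\theta_0)$ is holomorphic in $h$, bounded by $R$, and $\cO(h^{N+1})$ by (a). A last use of the Schwarz lemma gives the second bound.
\end{proof}

\section{Modified loss to all orders in alternating settings}

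We begin with the two situations studied in \cite{dherin}. A schedule is {\bf single-loss} if $c_j=\gamma_j\nu$ for some numbers $\gamma_j>0$. This is multitask learning with variable step sizes, and here we set $\tL=L$. A schedule is {\bf alternating} if $m$ is even and $c_{j+2}=c_j$ for all $j\le m-2$. The case $m=2$, $\ell_1=L_1$, $\ell_2=L_2$ is the setting of \eqref{eq:dherin}. For an alternating schedule we set
\begin{equation}\label{eq:loss}
\tL(\theta)=\frac m2\Big(\ell_1(\theta)+\ell_2(y)-\frac h2\|\nabla\ell_2(y)\|^2\Big),
\qquad\text{where}\quad y-h\nabla\ell_2(y)=\theta .
\end{equation}
For $\theta$ in a bounded set and small $h$, the implicit function theorem gives a unique solution $y=\theta+\cO(h)$, smooth in $(h,\theta)$. Its Jacobian is $(I-h\nabla^2\ell_2(y))^{-1}$, so the chain rule yields
\begin{equation}\label{eq:grad}
\nabla\tL(\theta)=\frac m2\big(\nabla\ell_1(\theta)+\nabla\ell_2(y)\big).
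\end{equation}
If a schedule is of both types, either choice of $\tL$ may be used.

Brooks and Maas \cite{brooks} characterized the vector fields that are Riemannian gradients of a given function with non-degenerate critical points. Overparameterized losses have degenerate critical points, and we also need bounds that are uniform in $h$ and $N$. We therefore expand in an auxiliary linear tilt of the loss instead of around a critical point. The symmetrization \eqref{eq:G} below is the Christoffel-type identity that also appears in \cite[Lemma 4.1]{brooks}.

\begin{theorem}\label{thm:all}
Consider an alternating or single-loss schedule, with $\tL$ as above, and a compact set $K\subset\R^n$.
\begin{enumerate}
\item[(a)] For every $N\ge1$ and all small $h>0$ there is a smooth symmetric matrix field $G=I+\cO(h)$ near $K$ such that the modified GF \eqref{eq:gf} has drift $\cO(h^{N+1})$ on $K$.
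\item[(b)] If the losses are real analytic, there are $C,\alpha>0$ such that, for all small $h>0$, the field $G$ can be chosen with $\|G-I\|\le Ch$ and with drift at most $Ce^{-\alpha/h}$ on $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that $F_N$ is exactly of the form $-G\nabla\tL$.

\emph{Step 1: Tilting.} In the alternating case put $\gamma_j=2/m$ for odd $j$ and $\gamma_j=0$ for even $j$. In both cases $\sum_j\gamma_j=1$. For $\xi\in\R^n$, let $\Phi_{h,\xi}$ be the pass with batch losses $\ell_j-\gamma_j\langle\xi,\cdot\rangle$, and let $F_N(\theta,\xi)$ be its field \eqref{eq:interp}. The original pass corresponds to $\xi=0$. Fix $\theta$ and put $g=\nabla\tL(\theta)$. We claim that
\begin{equation}\label{eq:claim}
F_N(\theta,g)=0\qquad\text{and}\qquad \partial_\xi F_N(\theta,g)\ \text{is symmetric}.
\end{equation}
By \eqref{eq:interp}, it is enough to show that $\Phi_{h,g}$ fixes $\theta$ and that $\partial_\xi\Phi^s_{h,\xi}(\theta)$ is symmetric at $\xi=g$ for every $s$. Let $J$ denote the derivative in $\xi$ of the current iterate at $\xi=g$. Initially $J=0$.

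In the single-loss case, every step tilted by $g$ fixes $\theta$ and maps $J$ to $(I-h\gamma_j\nabla^2L(\theta))J+h\gamma_jI$. So $J$ is always a polynomial in $\nabla^2L(\theta)$, hence symmetric.

In the alternating case, \eqref{eq:grad} shows that the first tilted step sends $\theta$ to $\theta+h\nabla\ell_2(y)=y$. The second sends $y$ back to $\theta$. Put $P_1=I-h\nabla^2\ell_1(\theta)$ and $P_2=I-h\nabla^2\ell_2(y)$. Each pair of steps maps $J$ to $P_2P_1J+\frac{2h}mP_2$, so after $d$ pairs
\[
J=\frac{2h}m\sum_{i=0}^{d-1}(P_2P_1)^iP_2 .
\]
Each term is a palindromic product of symmetric matrices, hence symmetric. This proves \eqref{eq:claim}.

\emph{Step 2: The metric.} Let $\psi(v)=-F_N(\theta,g-v)$. By \eqref{eq:claim}, $\psi(0)=0$ and $D\psi(0)$ is symmetric. Taylor's formula reads
\[
\psi(g)=D\psi(0)g+S(g,g),\qquad S=\int_0^1(1-s)D^2\psi(sg)\,ds,
\]
where $S:\R^n\times\R^n\to\R^n$ is bilinear and symmetric. Define the matrix $G=G(\theta)$ by
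\begin{equation}\label{eq:G}
\langle a,Gb\rangle=\langle a,D\psi(0)b\rangle+\langle a,S(b,g)\rangle+\langle b,S(a,g)\rangle-\langle g,S(a,b)\rangle
\end{equation}
for $a,b\in\R^n$. This expression is symmetric in $a,b$ and smooth in $\theta$. For $b=g$ its last two terms cancel, so $Gg=\psi(g)$. In other words,
\begin{equation}\label{eq:exact}
F_N(\theta,0)=-G(\theta)\nabla\tL(\theta).
\end{equation}
With $\varepsilon_N(\theta,\xi)=F_N(\theta,\xi)-\xi+\nabla L(\theta)$, formula \eqref{eq:G} also gives
\begin{equation}\label{eq:Gbound}
\|G-I\|\le\|\partial_\xi\varepsilon_N(\theta,g)\|+\frac32\|g\|\sup_{\|\xi\|\le\|g\|}\|\partial^2_\xi\varepsilon_N(\theta,\xi)\|.
\end{equation}

\emph{Step 3: Estimates.} The tilted pass has $f_0=\xi-\nabla L$. So $\varepsilon_N$, which is smooth in $(h,\theta,\xi)$, vanishes at $h=0$ by Lemma \ref{lem:interp}(a). The right side of \eqref{eq:Gbound} is thus $\cO(h)$ on bounded sets, and $G$ is positive definite for small $h$. Part (a) follows from \eqref{eq:exact} and Lemma \ref{lem:interp}(a).

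For (b), enlarge $K$ to a closed ball. Choose $R>0$ so that all $\nabla\ell_j$ extend to bounded holomorphic maps on $K_{2R}$. Let $\Xi$ bound $\|\nabla\tL\|$ on $K_R\cap\R^n$ for all small $h$, and put
\[
M=\Xi+1+\sum_j\sup_{K_{2R}}\|\nabla\ell_j\|,\qquad \tau=\frac R{4M}.
\]
For $\theta\in K_R$ and complex $|h|<2\tau$, $\|\xi\|<\Xi+1$, the steps of one tilted pass have total length at most $M|h|<R$. Hence Lemma \ref{lem:interp}(b) applies for each such $\xi$. Given a small $h>0$, take $N=\lfloor\tau/(4eh)\rfloor$. For $\theta\in K_{R/2}$, the map $\varepsilon_N(\theta,\cdot)$ is holomorphic and bounded by $8Mh/\tau$ on $\|\xi\|<\Xi+1$. Cauchy's estimates and \eqref{eq:Gbound} give $\|G-I\|\le Ch$ on $K_{R/2}\cap\R^n$, with $C$ independent of $h$ and $N$. The drift is at most $Re^{-(N+1)}\le Re^{-\tau/(4eh)}$.
\end{proof}

\paragraph{Interpretation:} Take $m=2$ and $\ell_j=L_j$. Expanding \eqref{eq:loss} gives
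\[
\tL=L_1+L_2+\frac h2\|\nabla L_2\|^2+\frac{h^2}2\langle\nabla L_2,\nabla^2L_2\nabla L_2\rangle+\cO(h^3).
\]
\emph{The bracket moves the flatness bias to the last task and changes the metric:} multiplying out shows that \eqref{eq:dherin} agrees up to $\cO(h^2)$ with
\[
\dot\theta=-\Big(I+\frac h2\big(\nabla^2L_1-\nabla^2L_2\big)\Big)\nabla\Big(L_1+L_2+\frac h2\|\nabla L_2\|^2\Big).
\]
\emph{One loss serves at every order:} as $N$ grows, $\tL$ stays the same and only the metric is refined.

\begin{remark}
The loss \eqref{eq:loss} also decreases along the discrete iterates. Let $m=2$, and suppose that $\nabla^2\ell_1,\nabla^2\ell_2\preceq\Lambda I$ everywhere and $h\Lambda<1$. With $\phi_j=\frac12\|\cdot\|^2-h\ell_j$, the pass $\nabla\phi_2\circ\nabla\phi_1$ is a step of the difference-of-convex algorithm \cite{dca} for $\phi_2^*-\phi_1=h\tL$, and the standard descent argument for that algorithm applies. Indeed, $\tL=\ell_1+W$ with $W(\theta)=\max_y\{\ell_2(y)-\|y-\theta\|^2/(2h)\}$. The point $y=\theta_1$ is optimal for $W(\theta_2)$ and admissible for $W(\theta_0)$. So, with $v=\theta_2-\theta_0$,
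\[
W(\theta_2)-W(\theta_0)\le\frac{\|\theta_1-\theta_0\|^2-\|\theta_1-\theta_2\|^2}{2h}=-\langle\nabla\ell_1(\theta_0),v\rangle-\frac{\|v\|^2}{2h}.
\]
Adding the Taylor bound for $\ell_1$ gives $\tL(\theta_2)\le\tL(\theta_0)-\frac{1-h\Lambda}{2h}\|v\|^2$.
\end{remark}

\section{Modified loss and implicit biases in balanced settings}

A continual learner usually takes many steps on each task and meets more than two tasks. Every pair of steps then contributes a bracket. Smith et al.\ \cite{smith} observed that the order-dependent terms cancel when an epoch is run forward and then backward. Once the metric may change, cancellation is no longer needed, and the following weaker condition suffices.

\begin{definition}
The {\bf precedence} of task $p$ over task $q$ is
\[
a_{pq}=\frac1{\nu_p\nu_q}\sum_{i<j}(c_{ip}c_{jq}-c_{iq}c_{jp}).
\]
A schedule is {\bf balanced} if $a_{pq}+a_{qr}+a_{rp}=0$ for all tasks $p,q,r$.
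\end{definition}

Since $a_{qp}=-a_{pq}$, every schedule with two tasks is balanced. So is every palindromic schedule, for which all $a_{pq}$ vanish. The number $s_q=\frac1k\sum_pa_{pq}$ measures how late task $q$ is trained.

\begin{theorem}\label{thm:three}
For a balanced schedule let $V=\sum_ps_p\nu_pL_p$. The modified GF \eqref{eq:gf} with
\begin{equation}\label{eq:three}
G=I-h\nabla^2V,\qquad
\tL=L+\frac h4\sum_{j}\|\nabla\ell_j\|^2+\frac h2\langle\nabla L,\nabla V\rangle
\end{equation}
has drift $\cO(h^3)$, uniformly on compact sets.
\end{theorem}

\begin{proof}
As in \cite{smith,dherin}, we compare the expansion
\[
\Phi_h(\theta)=\theta-h\nabla L+h^2\sum_{i<j}\nabla^2\ell_j\nabla\ell_i+\cO(h^3)
\]
with the time-$h$ flow of $f_0+hf_1$, which is $\theta+hf_0+h^2(f_1+\frac12Df_0\,f_0)+\cO(h^3)$. This gives
\[
f_0=-\nabla L,\qquad f_1=-\frac14\nabla\sum_j\|\nabla\ell_j\|^2+\frac12\sum_{i<j}[\nabla\ell_i,\nabla\ell_j].
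\]
Averaging the balance condition over $r$ gives $a_{pq}=s_q-s_p$. Therefore
\begin{align*}
\sum_{i<j}[\nabla\ell_i,\nabla\ell_j]&=\sum_{p,q}\nu_p\nu_qa_{pq}\nabla^2L_q\nabla L_p
=\nabla^2V\nabla L-\nabla^2L\nabla V\\
&=2\nabla^2V\nabla L-\nabla\langle\nabla L,\nabla V\rangle .
\end{align*}
It follows that $f_0+hf_1=-G\nabla\tL+\cO(h^2)$. The two time-$h$ flows thus differ by $\cO(h^3)$.
\end{proof}

\paragraph{Interpretation:} \emph{The last term in \eqref{eq:three} is a recency bias.} For $d$ steps on $L_1$ followed by $d$ steps on $L_2$, we have $V=\frac d2(L_2-L_1)$ and
\[
\frac1d\tL=L_1+L_2-\frac{h(d-1)}4\|\nabla L_1\|^2+\frac{h(d+1)}4\|\nabla L_2\|^2.
\]
As soon as $d\ge2$, this loss rewards a large gradient on the earlier task, and the reward grows with the length of the blocks.

\section{Order barriers in continual learning settings}

We now show that the two previous theorems cannot be extended in either of two standard regimes. A schedule is {\bf sequential} if each $c_j$ has exactly one nonzero entry: every step trains one task, with an arbitrary positive step size. It is a {\bf replay} schedule if the entries of each $c_j$ sum to one: the step size is constant and every batch is an arbitrary mixture of tasks. Our lower bounds apply to a class much larger than modified GFs.

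\begin{definition}
A map $\Psi:K\to\R^n$ is a {\bf descent map} if there is a continuous $E:K\to\R$ such that $E(\Psi(\theta))<E(\theta)$ whenever $\Psi(\theta)\in K$ and $\Psi(\theta)\neq\theta$.
\end{definition}

The time-$h$ map of \eqref{eq:gf} is a descent map with $E=\tL$, because $\frac d{dt}\tL=-\langle\nabla\tL,G\nabla\tL\rangle$ is negative unless $\dot\theta=0$. This holds however $G$ and $\tL$ depend on $h$.

Two earlier obstructions are close in spirit to the next theorem. Splitting methods with positive coefficients cannot approximate a prescribed flow beyond local error $\cO(h^3)$ \cite{sheng,suzuki}; in our problem the flow is free to be chosen. Cycles of projections onto three or more convex sets have no variational characterization \cite{bcc}; our barrier is quantitative and already appears with two tasks. The mechanism of the proof is a geometric phase, as for the falling cat \cite{montgomery}. An example of circling driven by random mini-batches is given in \cite[Appendix F.2]{damian}.

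\begin{theorem}\label{thm:barrier}
The order of a sequential or replay schedule is
\[
\kappa=\begin{cases}
\infty&\text{if it is single-loss or alternating,}\\
3&\text{if it is balanced, but neither single-loss nor alternating,}\\
2&\text{if it is not balanced.}
\end{cases}
\]
In the last two cases there are polynomial task losses of degree at most four on $\R^4$, bounded below, a compact set $K$ and constants $\delta,h_0>0$ such that
\begin{equation}\label{eq:lower}
\sup_{\theta\in K}\|\Psi(\theta)-\Phi_h(\theta)\|\ge\delta h^\kappa
\end{equation}
for every $0<h<h_0$ and every descent map $\Psi$ on $K$.
\end{theorem}

\begin{proof}
The stated orders are attained by Theorem \ref{thm:all}, by Theorem \ref{thm:three}, and by the plain GF of $L$. It remains to prove \eqref{eq:lower}. We construct losses for which $\Phi_h$ rotates an attracting circle by an angle of size $h^\kappa$.

\emph{Step 1: The losses.} Identify $\R^2$ with $\CC$, and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $\omega(a,b)=\operatorname{Im}(\bar ab)$. Let $Q$ be the real-linear map of $\CC$ with matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Its eigenvalues are $1$ and $3$, and $\omega(1,Q1)=1$. For $\theta=(z,u)\in\CC^2$ put $\pi(\theta)=(\rho,w)=(|z|^2,zu)$ and
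\[
L_p=\lambda_pU-\langle b_p,w\rangle,\qquad U=\frac14(\rho-1)^2+\frac12\langle w,Qw\rangle .
\]
The constants $\lambda_p\ge0$ and $b_p\in\CC$ are chosen in Step 4. They will satisfy $b_p=0$ whenever $\lambda_p=0$, so each $L_p$ is bounded below. We have $\ell_j=t_jU-\langle\beta_j,w\rangle$ with $t_j=\sum_pc_{jp}\lambda_p$ and $\beta_j=\sum_pc_{jp}b_p$. Our choices will also satisfy
\[
T:=\sum_jt_j>0,\qquad\sum_j\beta_j=0 .
\]
Put $\zeta_j=t_jQw_{j-1}-\beta_j$. At $\theta_{j-1}$ we have $\nabla_z\ell_j=t_j(\rho-1)z+\bar u\zeta_j$ and $\nabla_u\ell_j=\bar z\zeta_j$. For $z\neq0$ we have $\bar u=\bar wz/\rho$, so the updates \eqref{eq:updates} become
\begin{equation}\label{eq:reduced}
\begin{gathered}
z_j=\mu_jz_{j-1},\qquad\rho_j=|\mu_j|^2\rho_{j-1},\qquad w_j=\mu_j(w_{j-1}-h\rho_{j-1}\zeta_j),\\
\mu_j=1-ht_j(\rho_{j-1}-1)-h\,\bar w_{j-1}\zeta_j/\rho_{j-1}.
\end{gathered}
\end{equation}
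Thus $\chi=(\rho,w)$ evolves on its own. One pass maps $\chi$ to $\Gamma_h(\chi)=\chi+hX(h,\chi)$ and multiplies $z$ by $\mathcal M_h(\chi)=\mu_1\cdots\mu_m=1+hY(h,\chi)$. Here $X$ and $Y$ are smooth near $h=0$ and $\chi=\chi_*:=(1,0)$. Summing the first-order terms of \eqref{eq:reduced} gives
\[
X(0,\chi)=-T\big(2(\rho-1),\,Qw\big)+\cO(\|\chi-\chi_*\|^2).
\]
The linear part is symmetric with eigenvalues in $[-3T,-T]$. By the implicit function theorem, $\Gamma_h$ has a fixed point $\chi_h=\chi_*+\cO(h)$. By continuity of $\partial_\chi X$, there is a closed ball $D$ around $\chi_*$, of fixed radius at most $\frac12$, on which $\Gamma_h$ is $(1-hT/2)$-Lipschitz for all small $h>0$. We take $K=\pi^{-1}(D)$. This set is compact, since $\frac12\le|z|^2\le\frac32$ and $|u|=|w|/|z|$ on it.

\emph{Step 2: The rotation angle.} Define a closed polygon $x_0,\dots,x_m=x_0$ in $\CC$ by $x_j-x_{j-1}=\beta_j$ and $\sum_jt_jx_{j-1}=0$. We claim that
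\begin{equation}\label{eq:angle}
\operatorname{Im}\mathcal M_h(\chi_h)=h^2A-h^3B+\cO(h^4),
\end{equation}
where
\[
A=\sum_j\omega(x_{j-1},x_j),\qquad B=\sum_jt_j\,\omega(x_{j-1}+x_j,Qx_{j-1}).
\]
Along the pass that starts at $\chi_h$ we have $\rho_j=1+\cO(h)$, $w_j=\cO(h)$ and $w_m=w_0$. So \eqref{eq:reduced} gives $\mu_j=1+\cO(h^2)$ and $\rho_j=\rho_0+\cO(h^2)$. With $\eta=h\rho_0$ it follows that
\begin{equation}\label{eq:w}
w_j-w_{j-1}=-\eta\zeta_j+\cO(h^3)=\eta\beta_j-\eta t_jQw_{j-1}+\cO(h^3).
\end{equation}
Consequently
\[
\operatorname{Im}\mu_j=-h\,\omega(w_{j-1},\zeta_j)/\rho_{j-1}=\rho_0^{-2}\,\omega(w_{j-1},w_j)+\cO(h^4).
\]
Products of two or more factors $\mu_j-1$ are $\cO(h^4)$, so
\begin{equation}\label{eq:area}
\operatorname{Im}\mathcal M_h(\chi_h)=\rho_0^{-2}\sum_j\omega(w_{j-1},w_j)+\cO(h^4).
\end{equation}
Write $w_j=\eta x_j+\eta^2v_j$, so that $v_m=v_0$. Summing \eqref{eq:w} over $j$ gives $\sum_jt_jw_{j-1}=\cO(h^2)$, that is, $\sum_jt_jv_{j-1}=\cO(1)$. Equation \eqref{eq:w} also gives $v_j-v_{j-1}=-t_jQw_{j-1}/\eta+\cO(h)=\cO(1)$. Since $T>0$, all $v_j$ are $\cO(1)$, and hence
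\[
v_j-v_{j-1}=-t_jQx_{j-1}+\cO(h).
\]
The terms $\omega(x_j,v_j)-\omega(x_{j-1},v_{j-1})$ sum to zero, and therefore
\[
\sum_j\omega(w_{j-1},w_j)=\eta^2A+\eta^3\sum_j\omega(x_{j-1}+x_j,v_j-v_{j-1})+\cO(h^4)=\eta^2A-\eta^3B+\cO(h^4).
\]
Together with \eqref{eq:area} and $\rho_0=1+\cO(h)$, this proves \eqref{eq:angle}.

\emph{Step 3: Rotation excludes descent.} Suppose that $\kappa=2$ and $A\ne0$, or that $\kappa=3$, $A=0$ and $B\ne0$. By \eqref{eq:angle} there is $\sigma>0$ with $|\mathcal M_h(\chi_h)-1|\ge\sigma h^\kappa$ for small $h$. Choose $C$ so that $\mathcal M_h$ is $Ch$-Lipschitz on $D$ and $\pi$ is $C$-Lipschitz on the $1$-neighborhood of $K$. Put
\[
\epsilon=\frac\sigma{2C},\qquad\delta=\min\Big(\frac{\epsilon T}{2C},\frac\sigma5\Big),\qquad
\Omega=\{\theta:\|\pi(\theta)-\chi_h\|\le\epsilon h^{\kappa-1}\}.
\]
For small $h$, the set $\Omega$ is a nonempty compact subset of $K$. Assume that $\|\Psi-\Phi_h\|\le\delta h^\kappa$ on $K$. For $\theta\in\Omega$ we then have
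\begin{align*}
\|\pi(\Psi(\theta))-\chi_h\|&\le(1-hT/2)\,\epsilon h^{\kappa-1}+C\delta h^\kappa\le\epsilon h^{\kappa-1},\\
\|\Psi(\theta)-\theta\|&\ge|z|\,|\mathcal M_h(\pi(\theta))-1|-\delta h^\kappa\ge\tfrac12(\sigma-C\epsilon)h^\kappa-\delta h^\kappa\ge\tfrac\sigma{20}h^\kappa .
\end{align*}
So $\Psi$ maps $\Omega$ into itself and has no fixed point there. A continuous $E$ attains its minimum over $\Omega$, and $\Psi$ cannot decrease it at a minimizer. Thus $\Psi$ is not a descent map, which proves \eqref{eq:lower}.

\emph{Step 4: The choice of constants.} Suppose first that the schedule is not balanced, say $a_{12}+a_{23}+a_{31}\ne0$. Take all $\lambda_p=1$. Let $\nu_1b_1,\nu_2b_2,\nu_3b_3$ be the points $(1,0),(0,1),(-1,-1)$, and let the other $b_p$ vanish. Then
\[
A=\sum_{i<j}\omega(\beta_i,\beta_j)=\sum_{p<q}a_{pq}\,\omega(\nu_pb_p,\nu_qb_q)=a_{12}+a_{23}+a_{31}\neq0 .
\]
Now suppose that the schedule is balanced, but neither single-loss nor alternating. We take all $b_p$ real. Then the $x_j$ are real, $A=0$, and
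\[
B=\sum_jt_j(x_{j-1}+x_j)x_{j-1}.
\]
We show that $B$ can be made positive.

\emph{Replay schedules.} Read indices modulo $m$. If every $c_j+c_{j+1}$ were parallel to $\nu$, each would equal $2\nu/m$, since its entries sum to $2$. This would give $c_{j+2}=c_j$ for all $j$, making the schedule alternating for even $m$ and single-loss for odd $m$. Hence there are an index $i$ and a vector $b\in\R^k$ orthogonal to $\nu$ with $\beta_i+\beta_{i+1}\ne0$. Take all $\lambda_p=1$, so that all $t_j=1$. Then
\[
B=\frac12\sum_j(x_{j-1}+x_j)^2,
\]
and this is positive because $(x_i+x_{i+1})-(x_{i-1}+x_i)=\beta_i+\beta_{i+1}\ne0$.

\emph{Sequential schedules.} Here $k\ge2$. For a pair of tasks $p\ne q$, take $\lambda_p=b_p=1/\nu_p$ and $\lambda_q=-b_q=1/\nu_q$, and let all other constants vanish. Then $t_j=|x_j-x_{j-1}|$. For real $x,x'$ we have
\[
|x'-x|(x+x')x\ \ge\ |x|(x^2-x'^2)=\frac23\big(|x|^3-|x'|^3\big)+\frac13\big(|x|-|x'|\big)^2\big(|x|+2|x'|\big).
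\]
To check the inequality we may assume $x\ge0$, and then the difference of its two sides is $2x(x+x')\max(x'-x,0)\ge0$. Summing around the polygon, the cubes cancel and
\[
B\ge\frac13\sum_j\big(|x_{j-1}|-|x_j|\big)^2\big(|x_{j-1}|+2|x_j|\big).
\]
So $B>0$ unless all $|x_j|$ are equal. In that case $x_j=-x_{j-1}$ at every step on $p$ or $q$. These two tasks then take turns, each has the same number $d$ of steps, and their weights are constant, equal to $\nu_p/d$ and $\nu_q/d$.

Suppose that this happens for every pair of tasks. If $k=2$, the schedule is alternating, which was excluded. If $k\ge3$, number three tasks $1,2,3$ in order of first appearance. They share the same $d$, and
\[
a_{12}=a_{23}=a_{13}=\frac1{d^2}\Big(\frac{d(d+1)}2-\frac{d(d-1)}2\Big)=\frac1d .
\]
Thus $a_{12}+a_{23}+a_{31}=1/d$, contradicting balance. Hence some pair gives $B>0$, and the proof is complete.
\end{proof}

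\paragraph{Interpretation:} Write a sequential schedule with unit weights as the list of its tasks. Then $12$ and $1212$ have order $\infty$, the schedules $112$, $1122$, $1221$ and $123321$ have order $3$, and $123$ has order $2$. \emph{Cancelling the bracket can destroy the gradient structure:} the palindrome $1221$ has no bracket in its first-order modified equation, yet its order is finite, while $12$ keeps the bracket and has a modified loss to all orders.

\begin{remark}
The barrier is visible in the training dynamics. Taking $\Psi=\Phi_h$ in Step 3 shows that, for every small $h$, repeating the schedule from any point of $\Omega$ gives a bounded sequence of end-of-pass iterates that does not converge. The set $\Omega$ has nonempty interior. This already happens for two tasks trained in blocks of two steps.
\end{remark}

\section{Conclusion}

Once the metric is modified along with the loss, the Lie bracket of \cite{dherin} is no obstacle to a gradient description of two consecutive steps. A single closed-form loss describes them to every order, and with exponential accuracy for analytic losses. Among sequential and replay schedules, only single-loss and alternating schedules share this property. Every other one has order exactly $3$ or $2$, according to whether it is balanced. These barriers are worst-case statements over the losses, and particular models may do better. We leave open whether the exponential rate in Theorem \ref{thm:all} is optimal. We also leave open the exact order of general balanced schedules that vary the mixture and the step size at the same time, for which Theorem \ref{thm:three} still gives order at least $3$.

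\begin{thebibliography}{99}

\bibitem{hlw}
E.~Hairer, C.~Lubich, and G.~Wanner.
\emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{barrett}
D.~G.~T. Barrett and B.~Dherin.
Implicit gradient regularization. In \emph{ICLR}, 2021.

\bibitem{smith}
S.~L. Smith, B.~Dherin, D.~G.~T. Barrett, and S.~De.
On the origin of implicit regularization in stochastic gradient descent. In \emph{ICLR}, 2021.

\bibitem{dherin}
B.~Dherin.
Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv preprint, November 2023.

\bibitem{rosca}
M.~Rosca and M.~P. Deisenroth.
Implicit regularisation in stochastic gradient descent: from single-objective to two-player games. arXiv preprint, 2023.

\bibitem{rukhovich}
A.~Rukhovich, A.~Podolskiy, and I.~Piontkovskaya.
Commute your domains: Trajectory optimality criterion for multi-domain learning. arXiv:2501.15556, 2025.

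\bibitem{sweeney}
J.~Sweeney.
The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.

\bibitem{neishtadt}
A.~I. Neishtadt.
The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.}, 48:133--139, 1984.

\bibitem{gv}
V.~Gelfreich and A.~Vieiro.
On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.

\bibitem{brooks}
M.~Brooks and J.~Maas.
Characterisation of gradient flows for a given functional. arXiv:2209.11149, 2022.

\bibitem{dca}
T.~Pham Dinh and H.~A. Le Thi.
Convex analysis approach to d.c.\ programming: Theory, algorithms and applications. \emph{Acta Math. Vietnam.}, 22:289--355, 1997.

\bibitem{sheng}
Q.~Sheng.
Solving linear partial differential equations by exponential splitting. \emph{IMA J. Numer. Anal.}, 9:199--212, 1989.

\bibitem{suzuki}
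M.~Suzuki.
General theory of fractal path integrals with applications to many-body theories and statistical physics. \emph{J. Math. Phys.}, 32:400--407, 1991.

\bibitem{bcc}
J.-B. Baillon, P.~L. Combettes, and R.~Cominetti.
There is no variational characterization of the cycles in the method of periodic projections. \emph{J. Funct. Anal.}, 262:400--408, 2012.

\bibitem{montgomery}
R.~Montgomery.
Gauge theory of the falling cat. \emph{Fields Inst. Commun.}, 1:193--218, 1993.

\bibitem{damian}
A.~Damian, T.~Ma, and J.~D. Lee.
Label noise SGD provably prefers flat global minimizers. In \emph{NeurIPS}, 2021. arXiv:2106.06530.

\end{thebibliography}

\end{document}
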